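# The optimal first-order complexity of convex-concave saddle point problems with nonlinear coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for monotone variational inequalities solve a convex-concave saddle point problem using only the gradient of its coupling function. When the three block Lipschitz constants of this gradient are distinguished, the known lower and upper complexity bounds differ by a polynomial factor. We close this gap. For strongly convex-strongly concave problems with condition numbers $\kappa_x,\kappa_y,\kappa_{xy}$, the optimal number of gradient evaluations is
$$\Theta\Big(\big(\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}\big)\log\tfrac1\varepsilon\Big).$$
The lower bound holds for all randomized methods. Its last term is absent from the bound of [J. Zhang, M. Hong, S. Zhang, Math. Program., 194, 901–935, 2022], which is attained for bilinear coupling. Thus general convex-concave problems are polynomially harder than quadratic ones. The upper bound allows proximal terms and has no extra logarithmic factors. We also determine the optimal complexity for the duality gap without strong convexity.

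## 1 Introduction

This work is concerned with the saddle point problem
$$\min_{x\in\mathbb R^{q_1}}\max_{y\in\mathbb R^{q_2}}\ \mathcal L(x,y):=g_1(x)+\Phi(x,y)-g_2(y),\tag{1}$$
under the following conditions:

- (C1) $g_1$ and $g_2$ are proper, convex and lower semicontinuous;
- (C2) $\Phi$ is differentiable, $\mu_x$-strongly convex in $x$ and $\mu_y$-strongly concave in $y$, with $\mu_x,\mu_y\ge0$;
- (C3) for all $x,x',y,y'$,
$$\begin{aligned}\|\nabla_x\Phi(x,y)-\nabla_x\Phi(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\ \|\nabla_y\Phi(x,y)-\nabla_y\Phi(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.\end{aligned}$$

Problem (1) is the principal example of a monotone variational inequality (MVI). With $z=(x,y)$, it reads $0\in A(z):=F(z)+\partial g(z)$, where
$$F(z)=(\nabla_x\Phi(x,y),-\nabla_y\Phi(x,y)),\qquad g(z)=g_1(x)+g_2(y).$$
For $\mu_x,\mu_y>0$, we measure errors by $\|z\|_\mu^2:=\mu_x\|x\|^2+\mu_y\|y\|^2$ and set
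$$\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \kappa_{xy}=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}},$$
$$\mathcal K:=\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy}+(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}.\tag{2}$$

### 1.1 Related methods

The reflected gradient method [14] and the golden ratio algorithm [15] use only values of $F$ and proximal steps. Chang, Li and Yang [2] analyzed an averaged proximal reflected gradient (aPRG) method with step size $\tau<1/L_F$, where $L_F$ is the Lipschitz constant of $F$. They also gave an adaptive rule that is much faster in their experiments. Further results on admissible parameters appear in [19, 20]. In terms of the single constant $L_F$, the complexity of (1) is of order $(L_F/\sqrt{\mu_x\mu_y})\log(1/\varepsilon)$. This was attained up to logarithms in [13], and without them in [7].

The constant $L_F$ does not distinguish curvature from interaction between the players. Using quadratic functions, Zhang, Hong and Zhang [24] proved the finer lower bound
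$$\Omega\big((\sqrt{\kappa_x}+\sqrt{\kappa_y}+\kappa_{xy})\log(1/\varepsilon)\big);\tag{3}$$
see also [4]. It is attained for bilinear coupling, that is, for $\Phi=f_1(x)+\langle Bx,y\rangle-f_2(y)$ [6, 8, 21]. The corresponding results without strong convexity are in [3, 18]. Extensions to nonlinear coupling, such as [6, 10], require separate oracles for the parts of a suitable decomposition of $F$.

For general $\Phi$, Wang and Li [22] obtained an upper bound which, after rescaling the variables, is $\mathcal K\log(1/\varepsilon)$ times logarithms of the condition numbers. For quadratic $\Phi$ they came within a subpolynomial factor of (3). This left open whether (3) can be attained in general.

### 1.2 Motivation and Contributions

The gains from averaging and adaptive step sizes in [2] raise the question of how much any method can gain when it sees only $F$. For (1), this comes down to whether the last term of (2) is necessary. We show that it is. The contributions are as follows.

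- (i) Every randomized first-order method needs $\Omega(\mathcal K\log(1/\varepsilon))$ evaluations in high dimension (Theorem 4.1). For $\kappa_x=\kappa_y=\kappa$ and $\kappa_{xy}=\sqrt\kappa$, the factor $\mathcal K$ has order $\kappa^{3/4}$, whereas quadratic problems need only $\kappa^{1/2}$. The proof rests on an explicit piecewise quadratic function of four variables.
- (ii) A deterministic method solves (1) with $O(\mathcal K\log(1/\varepsilon))$ evaluations (Theorem 3.1). This removes the extra logarithms from [22].
- (iii) Without strong convexity, on domains of diameters $D_x$ and $D_y$, the optimal complexity for duality gap $\varepsilon$ has order (Theorem 5.1)
$$\mathcal K_\varepsilon:=D_x\sqrt{\frac{L_x}\varepsilon}+D_y\sqrt{\frac{L_y}\varepsilon}+\Big(L_{xy}+(L_xL_y)^{1/4}L_{xy}^{1/2}\Big)\frac{D_xD_y}\varepsilon.\tag{4}$$

### 1.3 Organization

Section 2 fixes the oracle model and collects four facts. Section 3 gives the method and its analysis, and Section 4 proves the lower bound. Section 5 treats problems without strong convexity. Section 6 concludes.

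## 2 Assumptions and Preliminaries

For $P=(\mu_x,\mu_y,L_x,L_y,L_{xy})$, let $\mathcal F(P)$ be the class of functions satisfying (C2) and (C3). Unless stated otherwise, $L_x,L_y,L_{xy}>0$.

A *first-order method* knows $P$, $g_1$ and $g_2$. A query at any point $z$ returns $\Phi(z)$ and $F(z)$. Each query, and the output, is a measurable function of a random seed and the earlier answers. In the upper bounds, an *evaluation* is a call to $F$ or to a proximal map of $g_1$ or $g_2$. The constants hidden in complexity bounds are absolute.

The first fact follows by mollification, and the second by substitution.

**Fact 2.1.** A function with locally Lipschitz gradient belongs to $\mathcal F(P)$ if and only if, almost everywhere,
$$\mu_xI\preceq\nabla^2_{xx}\Phi\preceq L_xI,\qquad \mu_yI\preceq-\nabla^2_{yy}\Phi\preceq L_yI,\qquad\|\nabla^2_{xy}\Phi\|\le L_{xy}.$$

**Fact 2.2.** For $a,b>0$, the function $\Phi(ax,by)$ has parameters $(a^2\mu_x,b^2\mu_y,a^2L_x,b^2L_y,abL_{xy})$. This change of variables preserves the condition numbers and errors in $\|\cdot\|_\mu$. Hence we may assume $L_x=L_y$ and prescribe the value of $L_{xy}$. Passing to $-\mathcal L$ and exchanging the players, we may also assume $\mu_x\le\mu_y$.

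The next fact is the guarantee of Lee, Park and Ryu [9] for FISTA followed by FISTA-G. The subgradient is read off from the last proximal gradient step.

**Fact 2.3.** Let $f$ be convex with $\ell$-Lipschitz gradient, let $h$ be proper, convex and lower semicontinuous, and let $x^\sharp$ minimize $f+h$. Given $x^\circ$ and an integer $m\ge1$, a deterministic method finds, with $O(m)$ gradient and proximal evaluations, a point $x$ and $r\in\nabla f(x)+\partial h(x)$ such that $\|r\|\le\ell\|x^\circ-x^\sharp\|/m^2$.

**Fact 2.4.** Let $B$ be $\nu$-strongly monotone, $0\in B(z^\sharp)$, $r\in B(z)$ and $m>0$. If $\|r\|\le\frac\nu{m+1}\|z^\circ-z^\sharp\|$, then $\|r\|\le\frac\nu m\|z-z^\circ\|$.

Indeed, $\|z^\circ-z^\sharp\|\le\|z^\circ-z\|+\|r\|/\nu$.

## 3 An optimal first-order method

In this section $L_x=L_y=L$ and $M:=L_{xy}$. The first algorithm needs no strong convexity. It averages with the starting point, extrapolates, and lets each player respond to the extrapolated position of the other.

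---

**Algorithm 3.1** (Anchored decoupled method)

*Step 0.* Let $0<\tau\le1/(6M)$. Choose $z_0$. Set $v_0=0$ and $i=1$.

*Step 1.* Compute
$$w_i=\tfrac1iz_0+(1-\tfrac1i)z_{i-1},\qquad \hat z_i=w_i-\tau(1-\tfrac1i)v_{i-1}.$$

*Step 2.* Starting from $\hat x_i$ and $\hat y_i$, apply Fact 2.3 with $m=\lceil\sqrt{7(1+\tau L)}\rceil$ to
$$\min_x\ g_1(x)+\Phi(x,\hat y_i)+\frac{\|x-w_i^x\|^2}{2\tau},\qquad \min_y\ g_2(y)-\Phi(\hat x_i,y)+\frac{\|y-w_i^y\|^2}{2\tau}.$$
Let $z_i$ be the resulting pair of points and $r_i$ the pair of subgradients.

*Step 3.* Compute
$$v_i=r_i-\frac{z_i-w_i}\tau+F(z_i)-\big(\nabla_x\Phi(x_i,\hat y_i),-\nabla_y\Phi(\hat x_i,y_i)\big).$$
Increase $i$ by one and go to Step 1.

---

The second algorithm applies when $0<\nu:=\mu_y\le L$, and accelerates the first in the variable $x$.

---

**Algorithm 3.2** (Accelerated outer iteration)

*Step 0.* Let $\tau=1/(6(M+\nu))$. Choose $z_0$. Set $u_0=x_0$ and $k=1$.

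*Step 1.* Compute $\tilde x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}u_{k-1}$.

*Step 2.* Run $\lceil10/(\tau\nu)\rceil$ iterations of Algorithm 3.1 from $(\tilde x_k,y_{k-1})$, with $\Phi+\frac\nu2\|x-\tilde x_k\|^2$ in place of $\Phi$ and $2L$ in place of $L$. Denote its last pair $(z,v)$ by $(z_k,r_k)$.

*Step 3.* Compute $h_k=r_k^x-\nu(x_k-\tilde x_k)$ and $u_k=u_{k-1}-\frac k{2\nu}h_k$. Increase $k$ by one and go to Step 1.

---

**Remark 3.1** (Origin of the steps). Decoupling the players at the scale $1/L_{xy}$ is an idea of [22]. The anchored iteration and its Lyapunov function follow the fast extragradient method [11]; see also [5]. The outer loop is an inexact accelerated proximal point method [16]. Combining such a loop with a residual-optimal inner method to avoid logarithms is due to [7].

### 3.1 Basic properties of the generated sequences

**Lemma 3.1.** Let $z^\star$ solve (1). Algorithm 3.1 generates $v_i\in A(z_i)$ with
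$$\|v_i\|\le\frac{2\|z_0-z^\star\|}{\tau i},\qquad i\ge1.$$
Each iteration uses $O(\sqrt{1+\tau L})$ evaluations.

*Proof.* The inclusion and the cost follow from Steps 2 and 3.

The two problems in Step 2 are $1/\tau$-strongly convex, and their smooth parts have $(L+1/\tau)$-Lipschitz gradients. Facts 2.3 and 2.4 give $\tau\|r_i\|\le\frac16\|z_i-\hat z_i\|$. Put $e_i=z_i-w_i+\tau v_i$ and $p_i=iv_i$. By Step 3 and (C3),
$$\|e_i\|\le\tau\|r_i\|+\tau M\|z_i-\hat z_i\|\le\tfrac13\|z_i-\hat z_i\|.$$
Since $i(z_i-\hat z_i)=ie_i-\tau(p_i-p_{i-1})$, it follows that
$$i\|e_i\|\le\tfrac\tau2\|p_i-p_{i-1}\|.\tag{5}$$

With $d_i=ie_i-\tau p_i=i(z_i-w_i)$, Step 1 gives
$$i(z_i-z_{i-1})=d_i-(z_{i-1}-z_0),\qquad(i-1)(z_i-z_{i-1})=d_i-(z_i-z_0).$$
Insert these identities into $i(i-1)\langle v_i-v_{i-1},z_i-z_{i-1}\rangle\ge0$ and use (5):
$$\begin{aligned}\langle p_i,z_i-z_0\rangle-\langle p_{i-1},z_{i-1}-z_0\rangle&\le\langle p_i-p_{i-1},d_i\rangle\\&\le\tfrac\tau2\|p_i-p_{i-1}\|^2-\tau\langle p_i-p_{i-1},p_i\rangle\\&=\tfrac\tau2\big(\|p_{i-1}\|^2-\|p_i\|^2\big).\end{aligned}$$
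Summation and monotonicity of $A$ yield
$$\tfrac\tau2\|p_i\|^2\le\langle p_i,z_0-z_i\rangle\le\langle p_i,z_0-z^\star\rangle,$$
which proves the bound. $\square$

**Lemma 3.2.** Let $a_k=k(k+1)/2$. For all $K\ge1$ and $(x,y)\in\operatorname{dom}g$, Algorithm 3.2 satisfies
$$a_K\Big(\mathcal L(x_K,y)+\frac\nu4\|y-y_K\|^2\Big)\le\sum_{k=1}^Kk\,\mathcal L(x,y_k)+\nu\|x-x_0\|^2+\frac\nu{16}\|y_1-y_0\|^2.\tag{6}$$
Each iteration uses $O\big((\sqrt{LM}+M)/\nu+\sqrt{L/\nu}\big)$ evaluations.

*Proof.* By Lemma 3.1, an iteration costs $O(\sqrt{(M+\nu)(L+M+\nu)}/\nu)$. This has the stated order because $\nu\le L$.

The operator of the problem in Step 2 is $\nu$-strongly monotone. Lemma 3.1 and Fact 2.4 give
$$\|r_k\|^2\le\frac{\nu^2}{16}\big(\|x_k-\tilde x_k\|^2+\|y_k-y_{k-1}\|^2\big).\tag{7}$$
Define $E_k=\mathcal L(x_k,y_k)+\|r_k^y\|^2/\nu$ for $k\ge1$. Since $r_k^y\in\partial_y(-\mathcal L)(x_k,y_k)$, strong concavity and Young's inequality imply
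$$\mathcal L(x_k,y)+\frac\nu4\|y-y_k\|^2\le E_k\qquad\forall y.\tag{8}$$

Also $h_k\in\partial_x\mathcal L(x_k,y_k)$. Add its subgradient inequalities at $x_{k-1}$ and $x$, with weights $a_{k-1}$ and $k$, and apply (8) at index $k-1$. Terms with weight $a_0=0$ are omitted. We obtain
$$\begin{aligned}a_k\mathcal L(x_k,y_k)\le{}&a_{k-1}\Big(E_{k-1}-\frac\nu4\|y_k-y_{k-1}\|^2\Big)+k\mathcal L(x,y_k)\\&+a_k\langle h_k,x_k-\tilde x_k\rangle+k\langle h_k,u_{k-1}-x\rangle.\end{aligned}$$
Step 3 and $k^2\le2a_k$ give
$$k\langle h_k,u_{k-1}-x\rangle\le\nu\|u_{k-1}-x\|^2-\nu\|u_k-x\|^2+\frac{a_k}{2\nu}\|h_k\|^2,$$
$$\langle h_k,x_k-\tilde x_k\rangle+\frac{\|h_k\|^2}{2\nu}=\frac{\|r^x_k\|^2}{2\nu}-\frac\nu2\|x_k-\tilde x_k\|^2.$$
Combining these relations with (7),
$$\begin{aligned}a_kE_k+\nu\|u_k-x\|^2\le{}&a_{k-1}E_{k-1}+\nu\|u_{k-1}-x\|^2+k\mathcal L(x,y_k)\\&+\nu\Big(\frac{a_k}{16}-\frac{a_{k-1}}4\Big)\|y_k-y_{k-1}\|^2.\end{aligned}$$
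The last coefficient is negative for $k\ge2$. Summing and using (8) proves (6). $\square$

### 3.2 Convergence results

**Theorem 3.1.** Assume (C1)–(C3) with $\mu_x,\mu_y>0$, and let $0<\varepsilon\le1/2$. After the normalization of Fact 2.2, Algorithm 3.2 with restarts finds $z$ with $\|z-z^\star\|_\mu\le\varepsilon\|z_0-z^\star\|_\mu$ in $O(\mathcal K\log(1/\varepsilon))$ evaluations.

*Proof.* We have $\mu_x\le\nu=\mu_y$. Take $(x,y)=z^\star$ in (6), and use
$$\mathcal L(x_K,y^\star)\ge\mathcal L(z^\star)+\tfrac{\mu_x}2\|x_K-x^\star\|^2,\qquad\mathcal L(x^\star,y_k)\le\mathcal L(z^\star)-\tfrac\nu2\|y_k-y^\star\|^2.$$
Since $\|y_1-y_0\|^2\le2\|y_1-y^\star\|^2+2\|y_0-y^\star\|^2$, this gives
$$\frac{a_K}4\|z_K-z^\star\|_\mu^2\le\nu\|z_0-z^\star\|^2\le\frac\nu{\mu_x}\|z_0-z^\star\|_\mu^2.$$
Thus $K=\lceil6\sqrt{\nu/\mu_x}\rceil$ iterations halve the error. By Lemma 3.2, their cost is
$$O\Big(\frac{\sqrt{LM}+M}{\sqrt{\mu_x\mu_y}}+\sqrt{\frac L{\mu_x}}\Big)=O(\mathcal K).$$
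It remains to perform $\lceil\log_2(1/\varepsilon)\rceil$ such runs. $\square$

## 4 Lower complexity bounds

Throughout this section $g_1=g_2=0$ and $z_0=0$. We write a point of $\mathbb R^J\times\mathbb R^J$ as $\zeta=(\zeta_0,\dots,\zeta_{J-1})$ and call $\zeta_j=(x_j,y_j)\in\mathbb R^2$ its $j$-th *level*. The vector $\zeta_{\ge k}$ keeps the levels $j\ge k$.

As in [1, 17], a function $\Phi$ is called a *chain* if, for every $k\ge0$,
$$\zeta_{\ge k}=0\quad\Longrightarrow\quad\nabla_{\zeta_j}\Phi(\zeta)=0\ \text{ for all }j>k.$$
We construct a chain whose saddle point decays slowly along the levels. We then show that a method can discover only one level per query.

### 4.1 A nonlinear link

For real $s,t,s',t'$, put $a=s-s'$, $b=t-t'$ and $w=a-b$. With $u_+=\max\{u,0\}$, define
$$c(s,t,s',t')=st'-ts'-\frac{a^2}2+\frac{b^2}2-\frac32w|w|+(w-s')_+^2-(-w-t')_+^2.\tag{9}$$

**Lemma 4.1.** The function $c$ has the following properties.

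- (i) $\nabla c$ is $43$-Lipschitz and $\nabla c(0)=0$.
- (ii) $c+3a^2$ is convex in $(s,s')$, and $c-3b^2$ is concave in $(t,t')$.
- (iii) If $s'=t'=0$, then $\partial_{s'}c=\partial_{t'}c=0$ for all $s,t$.
- (iv) If $0\le w\le s'$ and $t'\ge0$, then
$$\begin{aligned}\partial_sc&=t'-a-3w,&\partial_{s'}c&=-t+a+3w,\\\partial_tc&=-s'+b+3w,&\partial_{t'}c&=s-b-3w.\end{aligned}$$

*Proof.* (i) The gradients of $st'-ts'$, of $(b^2-a^2)/2$, and of the last three terms have Lipschitz constants $1,2,12,14,14$, respectively. All vanish at the origin.

(ii) Fix $t,t'$. The term $(w-s')_+^2$ is convex in $(s,s')$. The functions $a^2-(-w-t')_+^2$ and $\frac32a^2-\frac32w|w|$ depend only on $a$ and are convex in it. Adding $a^2/2$ cancels the remaining concave term, and $1+\frac32+\frac12=3$. The second claim follows from $c(t,s,t',s')=-c(s,t,s',t')$.

(iii) Here $w=s-t$. With $w_-=(-w)_+$, differentiation gives
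$$\partial_{s'}c=w+3|w|-4w_+-2w_-=0,\qquad\partial_{t'}c=w-3|w|+2w_++4w_-=0.$$

(iv) The last two terms of (9) have zero gradient in this region, and $|w|=w$. $\square$

**Remark 4.1** (Role of the nonlinearity). By (iii), the link reveals nothing about $(s',t')$ until these variables have been found by another route. By (iv), on slowly varying positive sequences it acts as the skew coupling $st'-ts'$, up to terms of second order in the differences. No quadratic does both, since a quadratic satisfying (iii) has no term joining $(s,t)$ to $(s',t')$.

### 4.2 Chains with slowly decaying solutions

The other route will be a path of $n$ springs, which also supplies the curvature required in Lemma 4.1(ii). Inserting paths to delay a method is a device used for nonconvex minimax problems in [12, 25]. The link (9) lets us use it while keeping the function convex-concave and its solution slowly decaying.

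**Lemma 4.2.** Let $0<\mu_x\le L_x$, $0<\mu_y\le L_y$ and $\mathcal K\ge189$. For every $N\ge1$ there is a chain $\Phi\in\mathcal F(P)$ whose saddle point $\zeta^\star\ne0$ satisfies
$$\|\zeta^\star_{\ge N}\|_\mu\ge\tfrac14e^{-252N/\mathcal K}\|\zeta^\star\|_\mu.\tag{10}$$

*Proof.* We shall choose an integer $n\ge1$ and $\rho\in[\frac12,1)$ with
$$\frac{1-\rho}n\le\frac{126}{\mathcal K}.\tag{11}$$
For every $d$, we shall construct a chain $\Phi\in\mathcal F(P)$ on the levels $0,\dots,dn$ and a point $\bar\zeta$ such that:

- (a) $\bar\zeta_{j+n}=\rho\bar\zeta_j$, and the first $n$ levels form a nonzero vector independent of $d$;
- (b) $\nabla\Phi(\bar\zeta)$ vanishes on the levels $0<j<dn$, and its last level tends to zero as $d\to\infty$.

This suffices. Subtracting a linear function of $\zeta_0$ cancels the gradient on level $0$, and preserves both the class and the chain property. Strong monotonicity then gives $\|\zeta^\star-\bar\zeta\|\to0$. Hence
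$$\liminf_{d\to\infty}\frac{\|\zeta^\star_{\ge N}\|_\mu}{\|\zeta^\star\|_\mu}\ge\rho^{\lceil N/n\rceil}\ge\tfrac12e^{-2(1-\rho)N/n},$$
and (10) holds for large $d$.

Put $S=\max\{\sqrt{\kappa_x},\sqrt{\kappa_y},\kappa_{xy}\}$ and $T=(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}$.

**Case 1: $T<60S$.** Then $\mathcal K\le63S$ and $S\ge3$. The classical quadratic chains [17, 24] work with $n=1$.

If $S=\sqrt{\kappa_x}$, take
$$\Phi=\frac{\mu_x}2\|x\|^2-\frac{\mu_y}2\|y\|^2+\frac{L_x-\mu_x}8\sum_{j<d}(x_j-x_{j+1})^2,$$
with $\rho=(S-1)/(S+1)$ and $\bar\zeta_j=(\rho^j,0)$. The case $S=\sqrt{\kappa_y}$ is symmetric.

If $S=\kappa_{xy}$, rescale to $\mu_x=\mu_y=1$ and take
$$\Phi=\frac12\|x\|^2-\frac12\|y\|^2+\frac S2\sum_{j<d}(x_jy_{j+1}-y_jx_{j+1}),$$
with $\rho^{-1}-\rho=2/S$ and $\bar\zeta_j=(\rho^j,\rho^j)$.

In both cases, (a) and (b) follow by substitution, and $1-\rho\le\min\{\frac12,\frac2S\}$. This gives (11).

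**Case 2: $T\ge60S$.** By Fact 2.2, assume $L_x=L_y=L$, $L_{xy}=100$ and $\mu_x\le\mu_y$. Then $T=10\sqrt{L/(\mu_x\mu_y)}$. The inequalities $T\ge60\kappa_{xy}$ and $T\ge60\sqrt{\kappa_x}$ give $\sqrt L\ge600$ and $\mu_y\le1/36$. Set
$$n=\lfloor\sqrt L/5\rfloor,\qquad h=2\sqrt{\mu_x\mu_y},\qquad\rho=1-h.$$
Then $\rho\ge\frac12$ and $n\ge\sqrt L/6$. Thus $h/n\le120/T$, and (11) follows from $\mathcal K\le1.05\,T$.

*The function.* Call the levels $in$ *nodes*, and write $(s_i,t_i)=(x_{in},y_{in})$. Let $\xi_j=x_j$ at nodes and $\xi_j=\sqrt n\,x_j$ at all other levels. Define
$$Q(x)=3n\sum_{j<dn}(\xi_j-\xi_{j+1})^2,\qquad C(x,y)=\sum_{i<d}c(s_i,t_i,s_{i+1},t_{i+1}),$$
and
$$\begin{aligned}\Phi(x,y)={}&Q(x)+\frac{\mu_x}2\sum_{n\nmid j}x_j^2+\frac\alpha2\sum_{i=0}^ds_i^2+C(x,y)\\&-Q(y)-\frac{\mu_y}2\sum_{n\nmid j}y_j^2-\frac\beta2\sum_{i=0}^dt_i^2,\end{aligned}\tag{12}$$
where $\alpha\in[\mu_x,6\mu_x]$ and $\beta\in[\mu_y,6\mu_y]$ are chosen below.

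By the Cauchy–Schwarz inequality, $Q(x)-3\sum_i(s_i-s_{i+1})^2$ is a nonnegative quadratic form, hence convex. Together with Lemma 4.1(ii), this proves (C2).

Each node belongs to at most two links, so $\nabla C$ is $86$-Lipschitz. This is the only term coupling $x$ and $y$. Since $Q(x)\le12n^2\|x\|^2$, the two diagonal Lipschitz constants are at most $24n^2+87\le25n^2\le L$. Therefore $\Phi\in\mathcal F(P)$.

The form $Q$ joins only adjacent levels. If $\zeta_{\ge k}=0$ and $in>k$, the gradient of $C$ at level $in$ vanishes by Lemma 4.1(i) and (iii). Thus $\Phi$ is a chain.

*The point $\bar\zeta$.* Put $\vartheta=\sqrt{\mu_x/\mu_y}\le1$ and $\delta=\rho^{-1}-2+\rho=h^2/\rho$. Then
$$\delta\le8\mu_x\mu_y\le\mu_x/4,\qquad\delta/\vartheta\le\mu_y/4.\tag{13}$$
At the nodes take $s_i=\rho^i$ and $t_i=\vartheta\rho^i$. Choose the other $x$-coordinates to minimize (12), and the other $y$-coordinates to maximize it. The gradient vanishes at these levels. They depend linearly on the two neighboring nodes, so (a) holds.

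For $\mu\in\{\mu_x,\mu_y\}$, the minimal energy of one path with end values $s,s'$ is
$$\min_{\xi_0=s,\ \xi_n=s'}\Big\{3n\sum_{j<n}(\xi_j-\xi_{j+1})^2+\frac\mu{2n}\sum_{0<j<n}\xi_j^2\Big\}=\frac{e_-}2(s-s')^2+\frac{e_+}2(s+s')^2.$$
This representation holds with $e_\pm\ge0$, because the minimum is a nonnegative quadratic form, symmetric in $s$ and $s'$. Testing with affine sequences for $(s,s')=(1,\pm1)$ gives $e_+\le\mu/4$ and $e_-\le6+\mu/4\le7$.

Consequently, for $0<i<d$, the two adjacent paths contribute $\lambda_xs_i$ to $\partial_{s_i}\Phi$ and $-\lambda_yt_i$ to $\partial_{t_i}\Phi$. Each coefficient has the form $(4+\delta)e_+-\delta e_-$. By (13),
$$|\lambda_x|\le2\mu_x,\qquad|\lambda_y|\le2\mu_y.\tag{14}$$

On link $i$ we have $0\le w=h(s_i-t_i)\le s_{i+1}$, so Lemma 4.1(iv) applies. Using $\rho^{-1}-\rho=2h+\delta$, we obtain for $0<i<d$
$$\partial_{s_i}C=-2ht_i+4\delta(s_i-t_i),\qquad\partial_{t_i}C=2hs_i-2\delta(s_i-t_i).$$
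Since $2h\vartheta=4\mu_x$ and $2h/\vartheta=4\mu_y$, the gradient of $\Phi$ vanishes at all these nodes if
$$\alpha=4\mu_x-4\delta(1-\vartheta)-\lambda_x,\qquad\beta=4\mu_y-2\delta(\vartheta^{-1}-1)-\lambda_y.$$
By (13) and (14), these values lie in the required intervals. Finally, by homogeneity, the gradient at the last node is $\rho^d$ times a fixed vector. This proves (b). $\square$

### 4.3 Lower bound for randomized methods

We embed the chain in a random subspace, following [1, 23]. A query then has small but nonzero components on undiscovered levels, and the function must ignore them. We arrange this by interpolating between truncations of the chain on a logarithmic scale, which changes the Hessian bounds arbitrarily little.

**Theorem 4.1.** Let $0<\mu_x<L_x$, $0<\mu_y<L_y$, $L_{xy}>0$ and $\mathcal K\ge200$. For every $N\ge1$ and $R_0>0$ there is a dimension $q$ with the following property. For every randomized first-order method making at most $N$ queries on $\mathbb R^q\times\mathbb R^q$, there is a function in $\mathcal F(P)$ with saddle point $z^\star$ and $\|z^\star\|_\mu=R_0$, on which the output $z^N$ satisfies
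$$\|z^N-z^\star\|_\mu\ge\tfrac18e^{-300N/\mathcal K}R_0$$
with probability at least $9/10$. In particular, relative accuracy $\varepsilon\le1/64$ requires at least $\frac{\mathcal K}{600}\ln\frac1\varepsilon$ queries in the worst case.

*Proof.* Choose $\theta<1$ with $\theta^2\ge0.95$ and $\theta^2\min\{\kappa_x,\kappa_y\}>1$. Let
$$P'=(\mu_x/\theta,\ \mu_y/\theta,\ \theta L_x,\ \theta L_y,\ \theta L_{xy}).$$
The quantity (2) for $P'$ is at least $0.95\,\mathcal K$, and the two weighted norms are proportional. Lemma 4.2 gives a chain $\Phi\in\mathcal F(P')$ on $J>N$ levels with
$$\|\zeta^\star_{\ge N}\|_\mu\ge\tfrac14e^{-300N/\mathcal K}\|\zeta^\star\|_\mu.\tag{15}$$
Replacing $\Phi$ by $\lambda^2\Phi(\cdot/\lambda)$, we arrange $\|\zeta^\star\|_\mu=R_0$.

*Truncations.* Let $U,V\in\mathbb R^{q\times J}$ have orthonormal columns $u_j$ and $v_j$. For $z=(x,y)$, put $\zeta_j(z)=(\langle u_j,x\rangle,\langle v_j,y\rangle)$. In any dimension, let $H(x,y)=(\mu_x\|x\|^2-\mu_y\|y\|^2)/(2\theta)$. The function $\Phi^\circ=\Phi-H$ is a convex-concave chain. Define
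$$f_k(z)=H(z)+\Phi^\circ(\zeta_0(z),\dots,\zeta_k(z),0,\dots,0),\quad 0\le k<N,$$
and $f_N(z)=H(z)+\Phi^\circ(\zeta(z))$. All these functions belong to $\mathcal F(P')$. The saddle point $z^\star$ of $f_N$ is the image of $\zeta^\star$ under $(U,V)$.

Let $\Delta_k=f_{k+1}-f_k$ and $r_k(z)=\|\zeta_{\ge k}(z)\|$. By the chain property, $\Delta_k$ and $\nabla\Delta_k$ vanish on the subspace $\{r_k=0\}$. The distance to this subspace is $r_k$. With $\ell=2(L_x+L_y+L_{xy})$, we therefore have
$$\|\nabla\Delta_k\|\le\ell r_k,\qquad|\Delta_k|\le\ell r_k^2.\tag{16}$$

*Interpolation.* Fix a smooth nondecreasing function $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $\gamma,\eta\in(0,1)$, let $R(z)=\sqrt{1+\|z\|^2}$ and
$$\sigma_k(z)=\sum_{j\ge k}\Big(\frac{\|\zeta_j(z)\|}{R(z)}-\eta\Big)_+^2,\qquad\omega_k(z)=\psi\Big(\gamma\ln\frac{\sigma_k(z)}{J\eta^2}\Big),$$
with $\omega_k=0$ where $\sigma_k=0$. Define
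$$\widetilde\Phi=f_0+\sum_{k=0}^{N-1}\omega_k\Delta_k.\tag{17}$$

The function $\sigma_k\le1$ is the squared distance from $\zeta(z/R)$ to a convex set. The first two derivatives of $z\mapsto z/R$ have norms at most $1/R$ and $6/R^2$. Hence $\|\nabla\sigma_k\|\le2\sqrt{\sigma_k}/R$, and $\|\nabla^2\sigma_k\|\le14/R^2$ almost everywhere.

Where $\sigma_k<J\eta^2$, the weight $\omega_k$ vanishes locally. Elsewhere,
$$r_k\le R(\sqrt{\sigma_k}+\eta\sqrt J)\le2R\sqrt{\sigma_k}.$$
The chain rule therefore gives, with an absolute constant $C_1$,
$$r_k\|\nabla\omega_k\|+r_k^2\|\nabla^2\omega_k\|\le C_1\gamma\quad\text{a.e.}\tag{18}$$

The gradient of $\widetilde\Phi$ is locally Lipschitz. By (16) and (18), almost everywhere,
$$\Big\|\nabla^2\widetilde\Phi-\sum_{k=0}^N(\omega_{k-1}-\omega_k)\nabla^2f_k\Big\|\le2C_1N\ell\gamma,$$
where $\omega_{-1}:=1$ and $\omega_N:=0$. Since $\omega_k$ is nonincreasing in $k$, the sum is a convex combination. The bounds in $P'$ are strictly stronger than those in $P$. By Fact 2.1, we can fix $\gamma$ so small that $\widetilde\Phi\in\mathcal F(P)$ for all $\eta,q,U,V$.

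As $\eta\to0$, the value $\sigma_{N-1}(z^\star)$ tends to a positive limit by (15). For small $\eta$, all weights in (17) thus equal $1$ near $z^\star$, and $z^\star$ is the saddle point of $\widetilde\Phi$.

*Undiscovered levels.* Call $z$ *$k$-blind* if $\|\zeta_j(z)\|<\eta R(z)$ for all $j\ge k$. An $N$-blind point satisfies
$$\|z-z^\star\|_\mu\ge\|\zeta^\star_{\ge N}\|_\mu-\eta\sqrt{J\max\{\mu_x,\mu_y\}}\,\big(1+\|\zeta^\star\|+\|z-z^\star\|\big).$$
We can therefore fix $\eta$, independently of $q,U,V$, so small that also
$$\|z-z^\star\|_\mu\ge\tfrac12\|\zeta^\star_{\ge N}\|_\mu\quad\text{for every $N$-blind }z.\tag{19}$$

For $k<N$, obtain $\widetilde\Phi_k$ from (17) by deleting the terms $j\ge k$ from every $\sigma_l$. Its weights with index $l\ge k$ vanish, so it depends only on the columns $0,\dots,k$ of $U$ and $V$. It agrees with $\widetilde\Phi$ near every $k$-blind point.

Now draw $U$ and $V$ independently and uniformly. We may assume that the method makes exactly $N$ queries. Consider an auxiliary run in which query $z^k$, for $0\le k<N$, is answered using $\widetilde\Phi_k$. Let $z^N$ be its output.

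Each $z^k$ depends only on the seed and the columns of index less than $k$. Conditionally on these, each column of index $j\ge k$ is uniform on the unit sphere of a subspace of dimension $q-k$. Hence
$$\mathbb E\,\frac{\|\zeta_j(z^k)\|^2}{R(z^k)^2}\le\frac1{q-N},\qquad j\ge k.$$
By Markov's inequality and a union bound, every $z^k$ is $k$-blind with probability at least
$$1-\frac{(N+1)J}{\eta^2(q-N)},$$
which exceeds $9/10$ for large $q$. On this event, induction on $k$ shows that the auxiliary run coincides with the run on $\widetilde\Phi$. The claimed error bound then follows from (15) and (19). Averaging over $U,V$ gives one fixed pair for which it holds with probability at least $9/10$.

The last assertion follows from $\ln(1/(8\varepsilon))\ge\frac12\ln(1/\varepsilon)$. $\square$

**Remark 4.2** (Consequences).

- (i) Theorem 4.1 applies to aPRG and to golden ratio algorithms with any averaging, extrapolation or adaptive step size rule.
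- (ii) If $\Phi=f_1(x)+\langle Bx,y\rangle-f_2(y)$, then queries at $(x,0)$, $(0,y)$ and $(0,0)$ return $\nabla f_1(x)$, $\nabla f_2(y)$, $Bx$ and $B^\top y$. The methods of [6, 8, 21] therefore run in our oracle model, and they cover all quadratic functions in $\mathcal F(P)$. The separation between $\kappa^{1/2}$ and $\kappa^{3/4}$ in Section 1.2 thus holds for one and the same oracle.

## 5 Problems without strong convexity

Let $\mu_x=\mu_y=0$, and let $\operatorname{dom}g_1$ and $\operatorname{dom}g_2$ have diameters at most $D_x>0$ and $D_y>0$. For $\hat z\in\operatorname{dom}g$, define
$$\operatorname{Gap}(\hat z)=\sup_{(x,y)\in\operatorname{dom}g}\{\mathcal L(\hat x,y)-\mathcal L(x,\hat y)\}.$$
The quantity $\mathcal K_\varepsilon$ in (4) is (2) evaluated at the moduli $\varepsilon/D_x^2$ and $\varepsilon/D_y^2$.

**Theorem 5.1.** There is an absolute constant $c_0>0$ such that the following holds for $0<\varepsilon\le c_0\min\{L_xD_x^2,L_yD_y^2\}$.

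- (i) A deterministic method finds $\hat z$ with $\operatorname{Gap}(\hat z)\le\varepsilon$ in $O(\mathcal K_\varepsilon)$ evaluations.
- (ii) Every randomized method that does so with probability at least $1/2$, on all such problems in all dimensions, needs $\Omega(\mathcal K_\varepsilon)$ queries. This holds even when $g_1$ and $g_2$ are indicators of Euclidean balls.

*Proof.* (i) Rescale so that $L_x=L_y=L$, and exchange the players if necessary so that $D_y\le D_x$. These operations preserve $\mathcal K_\varepsilon$. Take $z_0\in\operatorname{dom}g$ and $\nu=\varepsilon/D_y^2\le L$. Apply Algorithm 3.2 to $\mathcal L-\frac\nu2\|y-y_0\|^2$, whose diagonal Lipschitz constants are at most $2L$.

The added term lies in $[-\varepsilon/2,0]$ on the domain. With $\bar y=a_K^{-1}\sum_{k=1}^Kky_k$, inequality (6) and concavity give
$$\operatorname{Gap}(x_K,\bar y)\le\frac\varepsilon2+\frac{4\nu D_x^2}{K^2}.$$
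This is at most $\varepsilon$ for $K=\lceil3D_x/D_y\rceil$. By Lemma 3.2, the cost is $O(\mathcal K_\varepsilon)$.

(ii) Put $\mu_x=4000\varepsilon/D_x^2$, $\mu_y=4000\varepsilon/D_y^2$ and $R_0^2=1000\varepsilon$. Then $\mathcal K\ge\mathcal K_\varepsilon/4000$. For small $c_0$, the hypotheses of Theorem 4.1 hold and $\mathcal K\ge300$.

The saddle point in that theorem satisfies $\|x^\star\|\le D_x/2$ and $\|y^\star\|\le D_y/2$. Take the centered balls of these radii as domains; they do not depend on the hidden function. If $N\le\mathcal K/300$, then with probability at least $9/10$,
$$\operatorname{Gap}(z^N)\ge\tfrac12\|z^N-z^\star\|_\mu^2\ge\frac{1000}{128e^2}\,\varepsilon>\varepsilon.\qquad\square$$

## 6 Conclusions and further directions

We have determined, up to absolute constants, the dimension-free first-order complexity of (1) in terms of its three block Lipschitz constants. The results cover the strongly convex-strongly concave case and the convex-concave case on bounded domains. Nonlinear coupling forces the term $(\kappa_x\kappa_y)^{1/4}\kappa_{xy}^{1/2}$, which quadratic examples cannot detect.

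The method of Section 3 has nested loops, uses the problem constants, and has not been tested numerically. It remains to find a single-loop method with closed-form adaptive step sizes, in the spirit of [2], that attains the same bound. The dimension in Theorem 4.1 is very large, and we do not know how far it can be reduced for randomized methods.
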